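\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\sd}{\mathfrak d}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D^*}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\oz}{\bar z}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ph}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\h}{\hfill$\square$}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Limsup}{Lim\,sup}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
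\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\textbf{A Classification of Subdifferential Calculi for Lipschitz Functions and the Uniqueness of Convexified Generalized Differentiation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\textbf{Abstract.} The subdifferentials of Clarke and Mordukhovich both extend convex analysis, and both obey a sum rule, a chain rule, and a rule for optimal value functions. We determine all weak$^*$-closed-valued subdifferentials of Lipschitz functions on Banach spaces with these properties. Each is a partial convexification of the approximate subdifferential, which in reflexive spaces is the Mordukhovich subdifferential. Its admissible weights are its own subgradients of $\min\{a_1,\ldots,a_m\}$ at the origin. No continuity of the subdifferential is assumed. If the maximum rule is also required, exactly one subdifferential remains for each $k\in\{1,2,\ldots,\infty\}$, formed by convex combinations of $k$ approximate subgradients. In finite dimensions we also prove that the Clarke coderivative is the only coderivative generated by closed convex normal cones that extends the classical constructions and obeys the sum and chain rules.}

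\medskip
\noindent{\bf Key words.} subdifferential, coderivative, normal cone, optimal value function, convexification.

\section{Introduction}

A generalized derivative is useful to the extent that it has a calculus. For convex functions, such a calculus goes back to Moreau and Rockafellar. Beyond convexity, two theories have become standard: the convex-valued theory of Clarke \cite{c}, and the nonconvex theory of Mordukhovich \cite{m} with its counterpart in general Banach spaces due to Ioffe \cite{i84,i86}. Many alternatives have been examined; see, e.g., \cite{mp,w}.

Nam, Hoang and Rector \cite{nhr} proposed a unified treatment. They derived rules of convex analysis from the optimal value function, and they obtained sum and chain rules for Clarke coderivatives by convexifying those of Mordukhovich. They noted that convexification works under inner semicontinuity of the solution mappings but not under inner semicompactness. Their work suggests a converse question: does \emph{every} theory with these rules come from the nonconvex theory by some kind of convexification?

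The closest earlier results are theorems on minimality. Ioffe \cite{i84} and Mordukhovich and Shao \cite{ms} showed that the limiting constructions are the smallest ones having several natural properties. One of these properties is \emph{robustness}, that is, stability under limits with respect to the base point. Voisei \cite{v} obtained lower estimates for graph closures of abstract subdifferentials. Ioffe \cite{i09,i12} characterized the $G$-subdifferential by trustworthiness, robustness, geometric compatibility and \emph{tightness}. The last property fails for the Clarke subdifferential. None of these results describes the whole class of subdifferentials that have a calculus.

Our main goal is to give this description for Lipschitz functions on arbitrary Banach spaces. Theorem~\ref{main} states that a subdifferential $\sd$ with the three rules of Definition~\ref{calc} has the form
\[
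\sd f(\ox)=\cl^*\Big\{\sum_{i=1}^m\lambda_ix_i^*\;\Big|\;m\ge1,\ \lambda\in\sd\mu_m(0),\ x_i^*\in\partial_Af(\ox)\Big\},
\]
where $\mu_m(a):=\min\{a_1,\ldots,a_m\}$ and $\partial_A$ is the approximate subdifferential. The families of weights that occur are exactly the closed families that are stable under merging and relabeling of weights. In particular, robustness is a consequence of the calculus, and Clarke's subdifferential is the only convex-valued member of the class.

The paper is organized as follows. Section 2 collects definitions and known facts. Section 3 contains the classification. Section 4 treats arbitrary closed sets and set-valued mappings in finite dimensions, with the coderivative sum and chain rules of \cite{nhr} taken as axioms.

\section{Definitions and preliminaries}

All spaces are real Banach spaces. In $\R^n$ we write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball, and $e_1,\ldots,e_n$ for the standard basis, and we put $\Delta_n:=\co\{e_1,\ldots,e_n\}$. The smallest and largest coordinates of $z$ are $\min z$ and $\max z$. The Fr\'echet, Mordukhovich and Clarke subdifferentials are denoted by $\widehat\partial$, $\partial$ and $\partial_C$; see \cite{c,m,rw}. For convex functions all three reduce to the subdifferential of convex analysis. A function that is Lipschitz around a point agrees near this point with a globally Lipschitz function, and we use such an extension whenever convenient.

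Fix a class $\mathcal X$ of Banach spaces that contains $\R$ and is closed under finite products. Examples are the Euclidean spaces, the reflexive spaces, and all Banach spaces.

\begin{Definition}\label{calc}{\rm A \emph{subdifferential calculus} on $\mathcal X$ assigns a weak$^*$-closed set $\sd f(\ox)\subseteq X^*$ to each $X\in\mathcal X$, each $\ox\in X$ and each real function $f$ that is Lipschitz around $\ox$. This set depends only on the values of $f$ near $\ox$, and the following conditions hold for functions that are Lipschitz around the points concerned.

(S1) If $f$ is convex, then $\sd f(\ox)=\partial f(\ox)$.

(S2) $\sd(f_1+f_2)(\ox)\subseteq\sd f_1(\ox)+\sd f_2(\ox)$.

(S3) If $B(x)=Ax+b$ with $A$ bounded and linear, then $\sd(f\circ B)(\ox)\subseteq A^*\sd f(B(\ox))$.

(S4) Suppose that $\mu(x)\le\ph(x,y)$ for $(x,y)$ near $(\ox,\oy)$, and that $\mu(x)=\ph(x,y(x))$ for $x$ near $\ox$, where $y(x)\to y(\ox)=\oy$ as $x\to\ox$. Then
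\[
\sd\mu(\ox)\times\{0\}\subseteq\sd\ph(\ox,\oy).
\]
We say that $\sd$ obeys the \emph{maximum rule} if, whenever $f_1(\ox)=f_2(\ox)$,
\[
\sd\max\{f_1,f_2\}(\ox)\subseteq\bigcup_{t\in[0,1]}\big[t\,\sd f_1(\ox)+(1-t)\,\sd f_2(\ox)\big].
\]}
\end{Definition}

Condition (S4) is the usual rule for a local optimal value function whose solution mapping is inner semicontinuous.

For a linear mapping $J\colon\R^n\to X$, put $f_{x,J}(y):=f(x+Jy)$ and
\[
\partial^Jf(\ox):=\Limsup_{x\to\ox}\widehat\partial f_{x,J}(0)=\Limsup_{x\to\ox}\partial f_{x,J}(0).
\]
This is a nonempty compact subset of $\R^n$. Ioffe's \emph{approximate subdifferential} \cite{i86} of the Lipschitz function $f$ is
\[
\partial_Af(\ox):=\{x^*\in X^*\mid J^*x^*\in\partial^Jf(\ox)\text{ for all }n\ge1\text{ and all }J\}.
\]
It is known that $\partial_Cf(\ox)=\cl^*\co\partial_Af(\ox)$ in every Banach space, that $\partial_Af(\ox)=\cl^*\partial f(\ox)$ in Asplund spaces, and that $\partial_Af(\ox)=\partial f(\ox)$ in reflexive spaces; see \cite{i86,ms} and \cite[Section 3.2.3]{m}. We will often use the following property of a weak$^*$-closed set $C$:
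\begin{equation}\label{test}
[J^*x^*\in J^*C\text{ for all }J]\Rightarrow[x^*\in C].
\end{equation}

The next theorem is known; see \cite{i86,i12}. We recall how it follows from the finite-dimensional rules for $\partial$.

\begin{Theorem}\label{known} The operator $\partial_A$ is a subdifferential calculus obeying the maximum rule. Its values are nonempty and weak$^*$ compact, and $J^*\partial_Af(\ox)=\partial^Jf(\ox)$ for every $J$.
\end{Theorem}
{\bf Proof.} For a linear $T\colon\R^{n'}\to\R^n$, one has $\partial^{JT}f(\ox)=T^*\partial^Jf(\ox)$. Indeed, $\supseteq$ follows by restricting Fr\'echet subgradients, and $\subseteq$ follows from the chain rule for $\partial$. If $L$ is a Lipschitz constant of $f$, the Hahn--Banach theorem represents each element of $\partial^Jf(\ox)$ as $J^*x^*$ with $\|x^*\|\le L$. Any finitely many mappings $J$ factor through a single one. Hence the last sentence of the theorem follows from the weak$^*$ compactness of balls.

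For convex $f$, one has $\partial f\subseteq\partial_Af\subseteq\partial_Cf=\partial f$. The sum and maximum rules for $\partial$ pass to $\partial^J$ by taking limits. The definition gives $\partial^J(f\circ B)(\ox)\subseteq\partial^{AJ}f(B(\ox))$ in the setting of (S3), and $\partial^{J_1}\mu(\ox)\subseteq\partial^{(J_1,J_2)}\ph(\ox,\oy)$ in that of (S4). It remains to apply \eqref{test}. \h

\medskip
For a mapping $\sigma\colon\{1,\ldots,m\}\to\{1,\ldots,n\}$ and $\lambda\in\Delta_m$, put $\sigma_*\lambda:=\sum_i\lambda_ie_{\sigma(i)}\in\Delta_n$. This operation merges weights, permutes them, and inserts zeros.

\begin{Definition}{\rm A \emph{weight family} is a sequence $\Lambda=(\Lambda_m)_{m\ge1}$ of nonempty closed sets $\Lambda_m\subseteq\Delta_m$ such that $\sigma_*\Lambda_m\subseteq\Lambda_n$ for all $m$, $n$ and $\sigma$. For a bounded set $C\subseteq X^*$, define
\[
\co_\Lambda C:=\cl^*\Big\{\sum_{i=1}^m\lambda_ix^*_i\;\Big|\;m\ge1,\ \lambda\in\Lambda_m,\ x_i^*\in C\Big\}.
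\]
The \emph{$\Lambda$-convexified subdifferential} is $\partial_\Lambda f(\ox):=\co_\Lambda\partial_Af(\ox)$.}
\end{Definition}

\section{Classification of Subdifferential Calculi via Optimal Value Functions}

We begin with examples, and with the fact that every weight family produces a calculus.

\begin{Example}\label{ex}{\rm (i) For $k\in\{1,2,\ldots,\infty\}$, let $\Lambda^k_m$ consist of the vectors in $\Delta_m$ with at most $k$ nonzero entries, and write $\partial_k:=\partial_{\Lambda^k}$. Then $\partial_1=\partial_A$ and $\partial_\infty=\partial_C$. For finite $k$, the set $\partial_kf(\ox)$ consists of the convex combinations of $k$ approximate subgradients.

(ii) For $t\in[1/2,1]$, the sets $\Lambda_m=\{\lambda\in\Delta_m\mid\max\lambda\ge t\}$ form a weight family, for which $\partial_\Lambda f=t\,\partial_Af+(1-t)\,\partial_Cf$. Thus there is a continuum of weight families.}
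\end{Example}

\begin{Proposition}\label{exist} For every weight family $\Lambda$, the operator $\partial_\Lambda$ is a subdifferential calculus, and $\partial_\Lambda\mu_m(0)=\Lambda_m$ for all $m$.
\end{Proposition}
{\bf Proof.} On weak$^*$ compact sets, $\co_\Lambda$ is monotone and commutes with adjoints of bounded linear mappings. It also satisfies
\[
C\subseteq\co_\Lambda C\subseteq\cl^*\co C,\qquad\co_\Lambda(C_1+C_2)\subseteq\co_\Lambda C_1+\co_\Lambda C_2.
\]
So (S1)--(S4) pass from $\partial_A$ to $\partial_\Lambda$. The last assertion holds because $\partial_A\mu_m(0)=\{e_1,\ldots,e_m\}$. \h

\medskip
We turn to the converse. \emph{Up to Theorem~\ref{main}, $\sd$ is an arbitrary subdifferential calculus and $\Lambda_m:=\sd\mu_m(0)$.} By (S1)--(S3), $\sd$ commutes with translations and is unchanged by adding constants. So we may work at the origin, with functions that vanish there. Applying (S3) to a constant mapping $B$ shows that $\sd f(\ox)\ne\emptyset$.

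Given a continuous sublinear function $h$, we say that $f$ is \emph{$h$-dominated} if $f(x')\le f(x)+h(x'-x)$ for all $x,x'$ near the origin.

\begin{Lemma}\label{basic} {\rm(i)} If $f$ is $h$-dominated, then $\sd f(0)\subseteq\partial h(0)$.

{\rm(ii)} Let $\mu\colon X\to\R$ and $\ph\colon X\times Y\times Z\to\R$ be Lipschitz around the origin, and let $P\subseteq Z$. Suppose that $\mu(x)\le\ph(x,y,p)$ for all $(x,y,p)$ near the origin with $p\in P$. Suppose also that, for $x$ near $0$, equality holds at some $(y(x),p(x))\in Y\times P$ with $(y(x),p(x))\to(y(0),p(0))=(0,0)$ as $x\to0$. Then for each $x^*\in\sd\mu(0)$ there is $p^*$ with $(x^*,0,p^*)\in\sd\ph(0)$.
\end{Lemma}
{\bf Proof.} (i) Apply (S4) to $f(y)+h(x-y)$ with $y(x)=x$. By (S1)--(S3), the first component of every element of the subdifferential of this function lies in $\partial h(0)$.

(ii) We use Clarke's exact penalization. Let $L$ be a Lipschitz constant of $\ph$. Since $0\in P$, one has $\mu(x)\le\ph(x,y,p)+L\dist(p;P)$ for all $(x,y,p)$ near the origin. Apply (S4) and (S2). By (S3), the penalty contributes only to the third component. \h

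\medskip
Part (i) with $h(a)=\max a$ shows that $\Lambda_m$ is a nonempty compact subset of $\Delta_m$. The next lemma gives a rule for minima in terms of these sets.

\begin{Lemma}\label{min} Let $f_i$ be $h_i$-dominated with $f_i(0)=0$ for $i=1,\ldots,m$. Then every $x^*\in\sd(\min_if_i)(0)$ has the form $x^*=\sum_i\lambda_ix_i^*$ with $\lambda\in\Lambda_m$ and $x_i^*\in\partial h_i(0)$.
\end{Lemma}
{\bf Proof.} Let $P\subseteq X\times\R^m$ be the graph of $(f_1,\ldots,f_m)$, and put
\[
\ph(x,y,p,c):=\mu_m(y)+\max_i\{c_i+h_i(x-p)-y_i\}.
\]
If $(p,c)\in P$ and all variables are small, then
\[
\ph(x,y,p,c)\ge\min y+\max_i\{f_i(x)-y_i\}\ge\min_if_i(x).
\]
Equality holds for $p=x$ and $y=c=(f_1(x),\ldots,f_m(x))$. The second term of $\ph$ is convex. Thus Lemma~\ref{basic}(ii) and (S1)--(S3) give, in the variables $(x,y)$,
\[
(x^*,0)=(0,\lambda)+\sum_i\nu_i(x_i^*,-e_i)
\]
with $\lambda\in\Lambda_m$, $\nu\in\Delta_m$ and $x_i^*\in\partial h_i(0)$. The second component yields $\nu=\lambda$. \h

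\begin{Proposition}\label{weights} The sequence $\Lambda=(\Lambda_m)$ is a weight family.
\end{Proposition}
{\bf Proof.} Let $\sigma\colon\{1,\ldots,m\}\to\{1,\ldots,n\}$ be surjective. Write $\mu_m=\min_if_i$ with $f_i(a):=\min_{\sigma(j)=i}a_j$. The function $f_i$ is dominated by $h_i(a):=\max_{\sigma(j)=i}a_j$, so Lemma~\ref{min} gives $\sigma_*\Lambda_m\subseteq\Lambda_n$. Since $\mu_n(a)=\mu_m(a_{\sigma(1)},\ldots,a_{\sigma(m)})$, rule (S3) gives the opposite inclusion. Hence
\begin{equation}\label{onto}
\sigma_*\Lambda_m=\Lambda_n\quad\text{for every surjective }\sigma.
\end{equation}
It remains to show that $(\lambda,0)\in\Lambda_{m+1}$ whenever $\lambda\in\Lambda_m$. Fix an integer $s\ge2$. By \eqref{onto}, some element of $\Lambda_{m-1+s}$ is obtained from $\lambda$ by splitting $\lambda_m$ into $s$ parts. One of the parts, say $t_s$, is at most $1/s$. Merging the others gives
\[
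(\lambda_1,\ldots,\lambda_{m-1},\lambda_m-t_s,t_s)\in\Lambda_{m+1}.
\]
Now let $s\to\infty$. \h

\medskip
For the first half of the classification, we represent $\mu_{m+1}$ as an optimal value function built from $f$. A subgradient inequality for $f$ is valid only on a small ball. The extra coordinate takes over outside that ball, and it drops out of the conclusion because its weight is zero.

\begin{Proposition}\label{lower} For every $f$ that is Lipschitz around $\ox$, one has $\partial_\Lambda f(\ox)\subseteq\sd f(\ox)$.
\end{Proposition}
{\bf Proof.} Let $\ox=0$, and let $f$ be globally Lipschitz with constant $L$. Fix $\lambda\in\Lambda_m$, elements $x_1^*,\ldots,x_m^*$ of $\partial_Af(0)$, and $J\colon\R^n\to X$. Put $\xi_i:=J^*x_i^*$ and $\ell:=L\|J\|$. By \eqref{test}, it suffices to prove that $\sum_i\lambda_i\xi_i\in J^*\sd f(0)$.

For $a,b\in\R^{m+1}$, $y\in\R^n$, $p\in X$ and $\ve\in\R$, define
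\begin{align*}
\ph(a,y,b,p,\ve):={}&\mu_{m+1}(b)+f(p+Jy)-f(p)+\ve|y|\\
&+\max\Big\{\max_{i\le m}\big(a_i-b_i-\la\xi_i,y\ra\big),\ a_{m+1}-b_{m+1}+(\ell+1)|y|\Big\}.
\end{align*}
Let $P$ be the set of $(b,p,\ve)$ such that $\mu_{m+1}(a)\le\ph(a,y,b,p,\ve)$ for all $(a,y)$. We claim that for $b$ near $0$ there is $(b,p(b),\ve(b))\in P$, where $(p(b),\ve(b))\to(p(0),\ve(0))=(0,0)$ as $b\to0$.

For $\ve\ge0$, the last entry of the maximum gives
\begin{equation}\label{far}
\ph(a,y,b,p,\ve)\ge a_{m+1}+(\min b-b_{m+1})+|y|.
\end{equation}
If $\min b=b_{m+1}$, and in particular if $b=0$, we can therefore take $(p(b),\ve(b))=(0,0)$. To treat the other $b$, recall that $\xi_i\in\partial^Jf(0)$. So there are numbers $\tau_s>0$ strictly decreasing to $0$ and points $p_{i,s}$ with $\|p_{i,s}\|\le1/s$ such that
\[
f(p_{i,s}+Jy)-f(p_{i,s})+|y|/s\ge\la\xi_i,y\ra\quad\text{for }|y|\le\tau_s,\ i\le m.
\]
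If $\tau_{s+1}<2|b|\le\tau_s$ and $\min b=b_i$ with $i\le m$, take $(p(b),\ve(b)):=(p_{i,s},1/s)$. For $|y|\le\tau_s$, the last inequality gives $\ph\ge a_i$. For $|y|>\tau_s$, inequality \eqref{far} gives $\ph\ge a_{m+1}$. This proves the claim.

Since $\ph(b,0,b,p,\ve)=\mu_{m+1}(b)$, Lemma~\ref{basic}(ii) applies. We use it for the element $(\lambda,0)$, which belongs to $\sd\mu_{m+1}(0)$ by Proposition~\ref{weights}. Then we apply (S1)--(S3) to $\ph$ and keep only the $(a,y)$-components. The term $\mu_{m+1}(b)-f(p)$ does not contribute to them. Neither does $\ve|y|$, by Lemma~\ref{basic}(i), because it has arbitrarily small Lipschitz constants near the origin. We obtain $x^*\in\sd f(0)$, $\nu\in\Delta_{m+1}$ and $e\in\B$ with
\[
(\lambda,0)=\nu,\qquad0=J^*x^*-\sum_{i\le m}\nu_i\xi_i+\nu_{m+1}(\ell+1)e.
\]
Therefore $J^*x^*=\sum_i\lambda_i\xi_i$. \h

\medskip
For the opposite inclusion we would like to use Lemma~\ref{min}. However, a Lipschitz function need not be a finite minimum of nearly linear functions. We will extend it to a larger space where it has a suitable decomposition. With $m$ added variables, the extension causes an error of order $1/m$.

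\begin{Theorem}\label{main} The correspondence $\Lambda\mapsto\partial_\Lambda$ is a bijection from the weight families onto the subdifferential calculi on $\mathcal X$. Its inverse is given by $\Lambda_m=\sd\mu_m(0)$.
\end{Theorem}
{\bf Proof.} By Propositions \ref{exist}, \ref{weights} and \ref{lower}, it remains to prove that $\sd f(0)\subseteq\partial_\Lambda f(0)$, where $f$ is globally Lipschitz with constant $L$ and $f(0)=0$. Fix $x^*\in\sd f(0)$, $J\colon\R^n\to X$, $\ell>L\|J\|$ and $\ve>0$. Choose an $\ve$-net $\xi_1,\ldots,\xi_s$ in the compact set $C:=\partial^Jf(0)\subseteq\ell\B$, and put
\[
K:=\max\{8\ell,\ 16\ell^2/\ve\}.
\]
Finally, fix $m\ge1$. Note that $K$ does not depend on $m$.

\emph{Step 1: the extension.} For $x\in X$, $y\in\R^n$ and $z\in\R^m$, define
\begin{gather*}
r(z):=\tfrac12(\max z-\min z),\qquad\psi(y,z):=\min z+\sqrt{4\ell^2|y|^2+r(z)^2},\\
g(x,z):=\min_{y\in\R^n}\{f(x-Jy)+\psi(y,z)\}.
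\end{gather*}
The expression in braces is at least $f(x)+\min z+\ell|y|$. Comparing with $y=0$, we see that the minimum is attained, that every minimizer satisfies $|y|\le r(z)/\ell$, and that
\begin{equation}\label{bounds}
f(x)+\min z\le g(x,z)\le f(x)+\tfrac12(\min z+\max z).
\end{equation}
In particular, $g(x,0)=f(x)$. The function $\psi$ is nondecreasing in both $\min z$ and $\max z$, so $g$ is nondecreasing componentwise in $z$. Adding $t$ to all coordinates of $z$ adds $t$ to $g$. Hence, for all values of the variables,
\begin{equation}\label{dom}
g(x+v,z+w)\le g(x,z)+h(v,w),\qquad h(v,w):=L\|v\|+\max w.
\end{equation}
Thus $g$ is Lipschitz. By (S3), there is $z^*$ with $(x^*,z^*)\in\sd g(0,0)$. By Lemma~\ref{basic}(i), $z^*\in\Delta_m$. Fix an index $j$ with $z_j^*\le1/m$.

\emph{Step 2: for each $(x,z)$ near the origin, there is $i\le s$ such that}
\begin{equation}\label{key}
g(x+Ju,\,z-K|u|e_j)\le g(x,z)+\la\xi_i,u\ra+3\ve|u|\quad\text{for all }u\in\R^n.
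\end{equation}
Write $r=r(z)$, and first let $K|u|\ge8r$. By \eqref{bounds}, the left side of \eqref{key} is at most
\[
f(x)+\ell|u|+\max z-\tfrac12K|u|\le g(x,z)+\ell|u|+2r-\tfrac12K|u|\le g(x,z)-\ell|u|.
\]
So \eqref{key} holds for these $u$ and every $i$. This settles the case $r=0$.

Now let $r>0$. Take a minimizer $y$ in the definition of $g(x,z)$, and put $x':=x-Jy$ and $\xi:=\nabla_y\psi(y,z)$. Minimality gives
\[
f(x'+Jy')-f(x')\ge\psi(y,z)-\psi(y-y',z)\quad\text{for all }y'\in\R^n,
\]
so $\xi\in\widehat\partial f_{x',J}(0)$. Moreover, $\|x'\|\le\|x\|+\|J\|r/\ell$. Hence $\dist(\xi;C)\le\ve$ if $(x,z)$ is close enough to the origin, and we choose $i$ with $|\xi-\xi_i|\le2\ve$. The Hessian of $\psi(\cdot,z)$ has norm at most $4\ell^2/r$. For $K|u|<8r$, the monotonicity of $g$ therefore yields
\begin{align*}
g(x+Ju,z-K|u|e_j)&\le g(x+Ju,z)\le f(x')+\psi(y+u,z)\\
&\le g(x,z)+\la\xi,u\ra+2\ell^2|u|^2/r\\
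&\le g(x,z)+\la\xi_i,u\ra+(2\ve+16\ell^2/K)|u|.
\end{align*}
This proves \eqref{key}.

\emph{Step 3: $g$ is a finite minimum.} Define
\[
h_i(v,w):=\inf_{u\in\R^n}\big\{\la\xi_i,u\ra+3\ve|u|+h(v-Ju,\,w+K|u|e_j)\big\}.
\]
The expression in braces is sublinear in $(u,v,w)$, and $w_j\le h_i(v,w)\le h(v,w)$. Thus $h_i$ is continuous and sublinear. Since $h_i(Ju,-K|u|e_j)\le\la\xi_i,u\ra+3\ve|u|$ for all $u$, one has
\begin{equation}\label{hi}
(v^*,w^*)\in\partial h_i(0)\ \Rightarrow\ |J^*v^*-\xi_i|\le3\ve+Kw_j^*.
\end{equation}
Let $Q_i$ be the closed set of all $q\in X\times\R^m$ such that $g(q')\le g(q)+h_i(q'-q)$ for every $q'$. By \eqref{dom} and \eqref{key}, the sets $Q_i$ cover a neighborhood of the origin. So do those with $i\in I:=\{i\mid0\in Q_i\}$. For $i\in I$, put
\[
g_i(q'):=\inf_{q\in Q_i}\{g(q)+h_i(q'-q)\}.
\]
Then $g_i\ge g$, with equality on $Q_i$, and $g_i$ is $h_i$-dominated. Consequently, $g_i(0)=0$ and $g=\min_{i\in I}g_i$ near the origin.

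\emph{Step 4: conclusion.} By Lemma~\ref{min}, $(x^*,z^*)=\sum_{i\in I}\lambda_i(v_i^*,w_i^*)$ with $\lambda\in\Lambda_{|I|}$ and $(v_i^*,w_i^*)\in\partial h_i(0)$. Averaging \eqref{hi} gives
\[
\dist(J^*x^*;\co_\Lambda C)\le\Big|J^*x^*-\sum_{i\in I}\lambda_i\xi_i\Big|\le3\ve+Kz_j^*\le3\ve+K/m.
\]
Let $m\to\infty$ and then $\ve\downarrow0$. Using Theorem~\ref{known}, we get $J^*x^*\in\co_\Lambda C=J^*\partial_\Lambda f(0)$. Since $J$ was arbitrary, \eqref{test} completes the proof. \h

\medskip
The maximum rule reduces this continuum of calculi to a single chain.

\begin{Theorem}\label{maxrule} The subdifferential calculi on $\mathcal X$ that obey the maximum rule are exactly
\[
\partial_A=\partial_1\subsetneq\partial_2\subsetneq\partial_3\subsetneq\cdots\subsetneq\partial_\infty=\partial_C.
\]
\end{Theorem}
{\bf Proof.} The inclusions are strict by Proposition~\ref{exist}. A convex combination $\sum_j\alpha_j(t_jx_j^*+(1-t_j)y_j^*)$ with $t_j\in[0,1]$ equals $tx^*+(1-t)y^*$, where $t=\sum_j\alpha_jt_j$ and $x^*$, $y^*$ are convex combinations of the $x_j^*$ and of the $y_j^*$, respectively. Together with weak$^*$ compactness, this carries the maximum rule from $\partial_A$ to each $\partial_k$.

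Conversely, let $\partial_\Lambda$ obey the maximum rule, and let $\lambda\in\Lambda_m$ have positive entries. We show that $\Lambda_m=\Delta_m$. Consider $f(a,s):=\max\{\mu_m(a),s\}$ on $\R^m\times\R$. It equals $\max\{a_i,s\}$ near each point at which $a_i=s=0$ and the other coordinates are positive. Hence $(t_ie_i,1-t_i)\in\partial f(0)$ for all $t_i\in[0,1]$. Given $\nu\in\Delta_m$, put $t:=\min\lambda>0$ and $t_i:=t\nu_i/\lambda_i$. Then
\[
(t\nu,1-t)=\sum_i\lambda_i(t_ie_i,1-t_i)\in\partial_\Lambda f(0),
\]
and the maximum rule forces $\nu\in\Lambda_m$.

Zero entries can be removed and inserted in any weight family. It follows that $\Lambda=\Lambda^k$, where $k$ is the supremum of the numbers of nonzero entries of the vectors in $\Lambda$. \h

\begin{Corollary}\label{cor} Let $\sd$ be a subdifferential calculus.

{\rm(i)} One has $\partial_A\subseteq\sd\subseteq\partial_C$. For each Lipschitz function $f$, the graph of $\sd f$ is norm$\times$weak$^*$ closed.

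{\rm(ii)} The following are equivalent: $\sd=\partial_C$; all values of $\sd$ are convex; $\sd(-f)=-\sd f$ for all $f$.

{\rm(iii)} One has $\sd=\partial_A$ if and only if $\sd(-|\cdot|)(0)=\{-1,1\}$ on $\R$.

{\rm(iv)} A calculus on the Euclidean spaces extends in exactly one way to all Banach spaces.
\end{Corollary}
{\bf Proof.} Write $\sd=\partial_\Lambda$. The inclusions in (i) and assertion (iv) are immediate from Theorem~\ref{main}. Given $J$ and $\ve>0$, one has $\partial^Jf(x)\subseteq\partial^Jf(\ox)+\ve\B$ for $x$ near $\ox$. Hence $J^*\sd f(x)\subseteq J^*\sd f(\ox)+\ve\B$, and the graph is closed by \eqref{test}. In (ii), the Clarke subdifferential has the other two properties, and each of them gives $\Lambda_m=\Delta_m$; for the last one, note that $-\mu_m$ is convex. The condition in (iii) says that $\Lambda_2=\{e_1,e_2\}$. By merging weights, this is equivalent to $\Lambda=\Lambda^1$. \h

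\begin{Remark}\label{compact}{\rm (i) In Euclidean spaces, $\partial$ also obeys a version of (S4) based on compactness; see \cite[Theorem 10.13]{rw}. Namely, let $\mu(x)=\min_y\ph(x,y)$, where $\ph$ is level-bounded in $y$ locally uniformly for $x$ near $\ox$. Then each $x^*\in\partial\mu(\ox)$ satisfies $(x^*,0)\in\partial\ph(\ox,\oy)$ for some minimizer $\oy$. No other calculus has this property. Indeed, $-|x|=\min_y\{xy+||y|-1|\}$ for $|x|<1$, and the minimizers at $x=0$ are $\pm1$. So the property and $\sd\subseteq\partial_C$ imply the condition of Corollary~\ref{cor}(iii). Thus the failure under inner semicompactness noted in \cite{nhr} affects every nontrivial convexification.

(ii) Condition (S4) cannot be omitted from Theorem~\ref{main}. The Michel--Penot subdifferential \cite{mp} satisfies (S1)--(S3). Its value for $x^2\sin(1/x)$ at the origin is $\{0\}$, while every $\partial_\Lambda$ gives $[-1,1]$.}
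\end{Remark}

\section{Uniqueness of Convexified and Limiting Coderivative Calculus}

In this section \emph{all spaces are Euclidean}, with $\R^0=\{0\}$ allowed, and all sets and graphs are locally closed around the reference points. We write $N$ and $N_C=\cl\co N$ for the Mordukhovich and Clarke normal cones. Cones contain the origin, and smooth means $C^\infty$. A mapping $S$ is \emph{inner semicontinuous} at $(\bar p,\oy)\in\gph S$ if $\dist(\oy;S(p))\to0$ as $p\to\bar p$ in the domain of $S$.

\begin{Definition}{\rm A \emph{coderivative calculus} assigns to each $\Omega$ and $\ox\in\Omega$ a closed cone $\cN(\ox;\Omega)$ that depends only on $\Omega$ near $\ox$. With
\[
\cD F(\ox,\oy)(y^*):=\{x^*\mid(x^*,-y^*)\in\cN((\ox,\oy);\gph F)\},
\]
it satisfies the following conditions.

(C1) $\cN=N$ for convex sets and for graphs of smooth mappings.

(C2) Suppose that $(x,y)\mapsto\{(y_1,y_2)\in F_1(x)\times F_2(x)\mid y_1+y_2=y\}$ is inner semicontinuous at $(\ox,\oy,\oy_1,\oy_2)$ and that $\cD F_1(\ox,\oy_1)(0)\cap(-\cD F_2(\ox,\oy_2)(0))=\{0\}$. Then, for all $y^*$,
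\[
\cD(F_1+F_2)(\ox,\oy)(y^*)\subseteq\cD F_1(\ox,\oy_1)(y^*)+\cD F_2(\ox,\oy_2)(y^*).
\]

(C3) Suppose that $(x,z)\mapsto G(x)\cap F^{-1}(z)$ is inner semicontinuous at $(\ox,\oz,\oy)$ and that $\cD F(\oy,\oz)(0)\cap\ker\cD G(\ox,\oy)=\{0\}$. Then, for all $z^*$,
\[
\cD(F\circ G)(\ox,\oz)(z^*)\subseteq\cD G(\ox,\oy)\circ\cD F(\oy,\oz)(z^*).
\]}
\end{Definition}

Conditions (C2) and (C3) are the finite-dimensional forms of the rules in \cite[Section 4]{nhr}. Inner semicontinuity ensures that the graphs of the sum and the composition are locally closed. We first restate the rules in terms of preimages and images, a standard device; compare \cite{bm,rw}.

\begin{Lemma}\label{rules} Let $\cN$ be a local assignment of closed cones with $\cN=N$ for convex sets. Then $\cN$ is a coderivative calculus if and only if the following hold, where $\Phi$ is smooth.

{\rm(R1)} If $\cN(\Phi(\ox);\Theta)\cap\ker\nabla\Phi(\ox)^*=\{0\}$, then $\cN(\ox;\Phi^{-1}(\Theta))\subseteq\nabla\Phi(\ox)^*\cN(\Phi(\ox);\Theta)$.

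{\rm(R2)} If $\cN(\ox;\Omega_1)\cap(-\cN(\ox;\Omega_2))=\{0\}$, then $\cN(\ox;\Omega_1\cap\Omega_2)\subseteq\cN(\ox;\Omega_1)+\cN(\ox;\Omega_2)$.

{\rm(R3)} Let $\Phi(\Theta)\subseteq\Omega$, $\oy\in\Theta$ and $\ox=\Phi(\oy)$. If each $x\in\Omega$ near $\ox$ has a preimage $y(x)\in\Theta$ with $y(x)\to\oy$ as $x\to\ox$, then $\nabla\Phi(\oy)^*\cN(\ox;\Omega)\subseteq\cN(\oy;\Theta)$.
\end{Lemma}
{\bf Proof.} A set is the graph of a mapping into $\R^0$, and also of a mapping from $\R^0$. In the first interpretation, (C3) with $G=\Phi$ gives (R1), and (C2) gives (R2). In the second, (C3) with $F=\Phi$ gives (R3).

Conversely, (R1) for the diffeomorphism $(x,y)\mapsto(x,y-\Phi(x))$ and for its inverse gives (C1). For (C2), apply (R1) to the two sets $\{(x,y_1,y_2)\mid y_i\in F_i(x)\}$, then (R2) to their intersection, and then (R3) with $\Phi(x,y_1,y_2)=(x,y_1+y_2)$. For (C3), do the same with the sets $\{(x,y,z)\mid y\in G(x)\}$ and $\{(x,y,z)\mid z\in F(y)\}$ and with $\Phi(x,y,z)=(x,z)$. In both cases, the stated qualification condition implies the one in (R2). \h

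\medskip
Rule (R1) gives translation invariance. Rules (R1) and (R2) give
\begin{equation}\label{prod}
\cN((\ox_1,\ox_2);\Omega_1\times\Omega_2)\subseteq\cN(\ox_1;\Omega_1)\times\cN(\ox_2;\Omega_2).
\end{equation}
The cone $N$ satisfies (R1) and (R2) by \cite[Theorems 6.14 and 6.42]{rw}. It satisfies (R3) because Fr\'echet normals at $x$ pull back to Fr\'echet normals at $y(x)$. The next example extends the convexification argument of \cite{nhr}.

\begin{Example}\label{Nk}{\rm For a cone $C$, let $C^{(k)}$ be the sum of $k$ copies of $C$, and let $C^{(\infty)}:=\co C$. The operation $H(C):=\cl C^{(k)}$ is monotone and has the following properties:

(a) $C\subseteq H(C)\subseteq\cl\co C$ and $H(C_1\times C_2)\subseteq H(C_1)\times H(C_2)$;

(b) $AH(C)\subseteq H(AC)$ for every linear $A$;

(c) $H(AC)\subseteq AH(C)$ if $H(C)\cap\ker A=\{0\}$.

\noindent For (c), note that $A$ then maps closed subcones of $H(C)$ onto closed cones. These properties carry (R1)--(R3) from $N$ to $N_k:=H(N)$; for (R2), let $A$ be addition. Thus each $N_k$ is a coderivative calculus, with $N_1=N$ and $N_\infty=N_C$.

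For $1<k<\infty$ there is a second example. Put $W_0(C):=\{0\}$ and
\[
W_{i+1}(C):=\operatorname{span}\big[\cl(C+W_i(C))\cap\big(-\cl(C+W_i(C))\big)\big].
\]
These subspaces increase and stabilize at a subspace $W(C)$. Let $\widetilde H(C):=\cl(C^{(k)}+W(C))$. Monotonicity, (a) and (b) follow by induction on $i$. Under the assumption of (c) for $\widetilde H$, put $D:=\cl(C+W(C))$. Then $D\cap(-D)=W(C)$ and $D+D\subseteq\widetilde H(C)$. So $AD$ is closed and $AD\cap(-AD)=AW(C)$. Induction gives $W_i(AC)\subseteq AW(C)$, and (c) follows.

Hence $\widetilde N_k:=\widetilde H(N)$ is a coderivative calculus. It agrees with $N_k$ when $N\cap(-N)=\{0\}$, in particular on epigraphs of Lipschitz functions. For the union $\Omega$ of the coordinate hyperplanes of $\R^{k+1}$, the cone $N(0;\Omega)$ is the union of the coordinate axes. Thus $\widetilde N_k(0;\Omega)=\R^{k+1}\ne N_k(0;\Omega)$.}
\end{Example}

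From now on, $\cN$ is an arbitrary coderivative calculus. For $f$ Lipschitz around $\ox$, put
\[
\sd f(\ox):=\{x^*\mid(x^*,-1)\in\cN((\ox,f(\ox));\epi f)\}.
\]

\begin{Proposition}\label{index} There is a unique $k\in\{1,2,\ldots,\infty\}$, called the \emph{index} of $\cN$, such that $\sd=\partial_k$. Moreover, $N_k(\ox;\Omega)\subseteq\cN(\ox;\Omega)$ for all $\Omega$ and $\ox\in\Omega$.
\end{Proposition}
{\bf Proof.} Let $f$ have Lipschitz constant $L>0$. Then $\epi f$ is the image of $\epi f\times\epi(L|\cdot|)$ under addition, and $q\in\epi f$ has the preimage $(q,0)$. By (R3) and \eqref{prod},
\[
\cN((\ox,f(\ox));\epi f)\subseteq\{(x^*,-t)\mid|x^*|\le Lt\}.
\]
This ensures the qualification conditions needed in the rest of this paragraph. Rule (S1) follows from (C1), and (S2) follows from (C2) with $F_i(x)=[f_i(x),\infty)$. Rule (S3) follows from (R1) with $\Phi(x,t)=(B(x),t)$. Rule (S4) follows from (R3) with $\Phi(x,y,t)=(x,t)$, applied to a localization of $\epi\ph$. Since $\sd$ is a calculus, its values are nonempty, and (R2) for two epigraphs gives the maximum rule. Now apply Theorem~\ref{maxrule}.

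Next, we may assume that $\Omega$ is closed. Let $d:=\dist(\cdot;\Omega)$. Then $\epi d$ is the image of $\Omega\times\epi|\cdot|$ under $(p,u,t)\mapsto(p+u,t)$, and nearest points provide the preimages required in (R3). With \eqref{prod}, this gives $\partial_kd(\ox)\subseteq\cN(\ox;\Omega)$. Since $\partial d(\ox)=N(\ox;\Omega)\cap\B$ by \cite[Example 8.53]{rw}, the closed cone generated by $\partial_kd(\ox)$ is $N_k(\ox;\Omega)$. \h

\medskip
The axioms do not say that $\cN$ is generated by the distance function, so upper estimates need a different argument. We represent an arbitrary closed set as a section of a set in two more dimensions that contains many straight segments.

\begin{Proposition}\label{upper} One has $\cN(\ox;\Omega)\subseteq N_C(\ox;\Omega)$ for all $\Omega$ and $\ox\in\Omega$.
\end{Proposition}
{\bf Proof.} Let $\Omega\subseteq\R^n$ be closed, $\ox=0$ and $d:=\dist(\cdot;\Omega)$. Fix a Clarke tangent vector $\bar v$ to $\Omega$ at $0$ with $|\bar v|\le1$. It suffices to show that $\la x^*,\bar v\ra\le0$ for all $x^*\in\cN(0;\Omega)$. By Clarke tangency, the nondecreasing function
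\[
\eta(r):=\sup\{d(p+t\bar v)/t\mid p\in\Omega,\ |p|\le r,\ 0<t\le r\}
\]
tends to $0$ as $r\downarrow0$. Put $\beta(r):=(\eta(2r)+r)^{-1/2}$, $\omega(0):=0$, and
\[
1/\omega(r):=\inf_{r'>0}\big\{\beta(r')+\max\{0,\log(r'/r)\}\big\}\quad\text{for }r>0.
\]
For every $c>1$, this infimum is at least $\min\{\beta(cr),\log c\}$. Hence $\omega$ is finite, nondecreasing and continuous on $[0,\infty)$, and
\begin{equation}\label{omega}
\eta(2r)\le\omega(r)^2,\qquad|1/\omega(r)-1/\omega(r')|\le|\log(r/r')|\quad(r,r'>0).
\end{equation}
Choose $\delta>0$ with $\omega(3\delta)\le1/16$, and define the closed set
\[
\Theta:=\{q=(x,z)\in\R^n\times\R^2\mid d(x)\le\omega(|q|)\,|z|\}.
\]
Fix $v\in\{0,\bar v\}$ and a unit vector $w\in\R^2$. We claim that each $q\in\Theta$ with $0<|q|\le\delta$ admits a vector $\zeta(q)$ such that
\begin{equation}\label{seg}
q+[0,\delta]\,\zeta(q)\subseteq\Theta,\qquad\zeta(q)\to(v,w)\ \text{ as }q\to0.
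\end{equation}

Write $q=(x,z)$, $r:=|q|$, $\rho:=|z|$, $\omega_0:=\omega(r)$ and $\theta:=4\omega_0\le1/4$. Let $p\in\Omega$ be nearest to $x$, so that $|p|\le2r$ and $|x-p|\le\omega_0\rho$. Rotating $w$ through an angle of at most $\arccos(1-2\theta)$, we find a unit vector $w'$ with $\la z,w'\ra\ge-(1-2\theta)\rho$. Put
\[
u:=v+(1-\theta)(p-x)/\rho\quad(u:=v\text{ if }\rho=0),\qquad\zeta(q):=(u,w').
\]
Then $|\zeta(q)|\le2$, and $\zeta(q)\to(v,w)$ as $q\to0$.

For $0<t\le\delta$, put $s:=|z+tw'|$, $r_t:=|q+t\zeta(q)|$ and $\omega_t:=\omega(r_t)\le1/16$. We must show that $d(x+tu)\le\omega_ts$. One has $|r_t-r|\le2t$ and
\[
r_t\ge s\ge\max\{\rho-(1-2\theta)t,\ t-\rho\}=|\rho-(1-\theta)t|+\theta t>0.
\]
Let $R:=\max\{r,r_t\}$, so that $t\le s+\rho\le2R$. Comparing $x+tu$ with $p+tv$ gives
\begin{equation}\label{est}
d(x+tu)\le\omega_0|\rho-(1-\theta)t|+t\eta(2R)\le\omega_0s+t\big(\omega(R)^2-4\omega_0^2\big).
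\end{equation}
There are three cases. If $r_t\le r$, then \eqref{omega} yields
\[
(\omega_0-\omega_t)s\le\omega_0^2\,r_t\log(r/r_t)\le\omega_0^2(r-r_t)\le2t\omega_0^2,
\]
so the right side of \eqref{est} is at most $\omega_ts$. If $r_t>r$ and $\omega_t\le2\omega_0$, it is at most $\omega_0s\le\omega_ts$. Finally, if $\omega_t>2\omega_0$, then $\log(r_t/r)\ge1/(2\omega_0)\ge8$. Thus $t\ge2r$ and $s\ge t-\rho\ge t/2$. The right side of \eqref{est} is then at most $\omega_ts/2+2s\omega_t^2\le\omega_ts$. This proves \eqref{seg}.

The set $P:=\{(q,\zeta)\mid q+[0,\delta]\zeta\subseteq\Theta\}$ is closed. Since $0$ is not isolated in $\Theta$, it contains $(0,(v,w))$. Apply (R3) to $\Phi(q,\zeta,t):=q+t\zeta$ on $P\times[0,\delta]$, with preimages $(q,\zeta(q),0)$ and $\zeta(0):=(v,w)$. By \eqref{prod}, the $t$-component gives
\[
\la x^*,v\ra+\la z^*,w\ra\le0\quad\text{for all }(x^*,z^*)\in\cN(0;\Theta).
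\]
The set $\Theta$ does not depend on the choice of $v$ and $w$. So $z^*=0$ and $\la x^*,\bar v\ra\le0$ for all such $(x^*,z^*)$. In particular, (R1) applies to $x\mapsto(x,0)$. The preimage of $\Theta$ under this mapping is $\Omega$, and the proof is complete. \h

\begin{Proposition}\label{one} If $\cN$ has index $1$, then $\cN=N$.
\end{Proposition}
{\bf Proof.} By Proposition~\ref{index}, only $\cN\subseteq N$ needs proof. Let $\Omega\subseteq\R^n$ be closed with $0\in\Omega$, let $d:=\dist(\cdot;\Omega)$, and put
\[
\Theta:=\{(x,z)\in\R^n\times\R^2\mid d(x)\le|z|\}.
\]
Fix a nonzero $q^*=(x^*,z^*)$ such that either $x^*=0$ or $x^*\notin N(0;\Omega)$. It suffices to prove that $q^*\notin\cN(0;\Theta)$, since (R1) for $x\mapsto(x,0)$ then gives $\cN(0;\Omega)\subseteq N(0;\Omega)$. We may assume that $0$ is a boundary point of $\Theta$.

For $q=(x,z)\in\Theta$, take $p\in\Omega$ nearest to $x$, and write $x-p=|z|a$ and $z=|z|b$ with $|a|\le1=|b|$. If $z=0$, take $a=0$ and any unit $b$. The vector $a$ is a proximal normal to $\Omega$ at $p$. So, as $q\to0$, the pair $(a,b)$ approaches the compact set
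\[
M:=\{(a,b)\mid a\in N(0;\Omega),\ |a|\le1=|b|\}.
\]
By scaling, the ray $q+\R_+(u,w)$ lies in $\Theta$ whenever
\begin{equation}\label{ray}
|a+tu|\le|b+tw|\quad\text{for all }t\ge0.
\end{equation}

We claim that for each $(a,b)\in M$ there is $\zeta=(u,w)$ such that $\la q^*,\zeta\ra>0$ and \eqref{ray} holds for all small perturbations of $(a,b,u,w)$ that preserve $|a|\le1=|b|$. Let $b^\perp$ be a unit vector orthogonal to $b$ with $\la z^*,b^\perp\ra\ge0$.

If $q^*$ is not a positive multiple of $(a,-b)$, choose $\zeta_0$ with $\la(a,-b),\zeta_0\ra<0<\la q^*,\zeta_0\ra$. Put $\zeta:=\zeta_0+(0,Tb^\perp)$ with $T>0$ large. Then $\la q^*,\zeta\ra>0$, $\la a,u\ra<\la b,w\ra$ and $|u|<|w|$. The claim follows by squaring \eqref{ray}.

If $q^*$ is a positive multiple of $(a,-b)$, then $x^*\in N(0;\Omega)$, so $x^*=0$ and $a=0$. Take $\zeta:=(0,b^\perp-b)$. Then $\la q^*,\zeta\ra>0$ and $|b+tw|=\sqrt{(1-t)^2+t^2}\ge(1+t)/3$, which again proves the claim.

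By compactness of $M$, there are finitely many convex cones $K_i=\R_+(\zeta_i+c_i\B)$, with $c_i>0$ and $\la q^*,\zeta_i\ra>0$, such that the closed sets
\[
\Theta_i:=\{q\mid q+K_i\subseteq\Theta\}
\]
cover $\Theta$ near $0$. Discard the empty ones. Following the scalarization in \cite{gw}, put $f_i(q):=\inf\{t\in\R\mid q+t\zeta_i\in\Theta_i\}$. Since $\Theta_i+K_i\subseteq\Theta_i$, one has
\[
\Theta_i=\{f_i\le0\},\qquad f_i(q')\le f_i(q)+|q'-q|/c_i,\qquad f_i(q+t\zeta_i)=f_i(q)-t.
\]
The set $\Theta_i$ is neither empty nor the whole space, so $f_i$ is finite and Lipschitz. For $f:=\min_if_i$, we have $f(0)=0$ and $\Theta=\{f\le0\}$ near $0$.

Because the index is $1$, $\sd f(0)=\partial f(0)\subseteq\bigcup_i\partial f_i(0)$. Thus each $\xi\in\sd f(0)$ satisfies $\la\xi,\zeta_i\ra=-1$ for some $i$. In particular $0\notin\sd f(0)$, so (R1) applies to $q\mapsto(q,0)$ and $\epi f$. It gives $\cN(0;\Theta)\subseteq\R_+\sd f(0)$, and this cone does not contain $q^*$. \h

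\begin{Theorem}\label{final} Every coderivative calculus $\cN$ induces exactly one of the subdifferentials $\partial_k$ on Lipschitz functions, and $N_k\subseteq\cN\subseteq N_C$ on all closed sets. Every index $k$ occurs, and the index determines $\cN$ if and only if $k\in\{1,\infty\}$. In particular:

{\rm(i)} the Clarke normal cone is the only coderivative calculus with convex values;

{\rm(ii)} the Mordukhovich normal cone is the only coderivative calculus for which $0\notin\sd(-|\cdot|)(0)$ on $\R$.
\end{Theorem}
{\bf Proof.} The first sentence combines Propositions \ref{index} and \ref{upper}. It gives $\cN=N_C$ for $k=\infty$, and Proposition~\ref{one} gives $\cN=N$ for $k=1$. For Lipschitz $f$, the Mordukhovich normal cone to $\epi f$ at $(\ox,f(\ox))$ is generated by $\partial f(\ox)\times\{-1\}$. Hence $N_k$ has index $k$. For $1<k<\infty$, so does the different calculus $\widetilde N_k$ of Example~\ref{Nk}. Finally, convex values force $k=\infty$, and $0\in\partial_k(-|\cdot|)(0)$ exactly when $k\ge2$. \h

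\end{document}
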